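# One-bit Compressed Sensing of Convex Classes: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sign measurements it takes, in the worst case, to replace exact linear measurements of a compact, convex, symmetric class of signals. Measurements are noiseless, thresholds are allowed, and one scheme must work for every signal in the class. Suppose that $\epsilon^{-p}$ linear measurements achieve error $\epsilon$, for every $\epsilon$. We show that $O(\epsilon^{-\max\{1,\,3p/2\}})$ non-adaptive signs achieve the same error, with an extra polylogarithmic factor at $p=2/3$. No restricted isometry or stability assumption is needed. For every $p\neq2$ we construct a class in Hilbert space for which every measurement matrix needs this many rows. At a single accuracy, $D$ linear measurements of a class in a Euclidean unit ball can be replaced by $O(D/\epsilon+D^{3/2})$ signs, at the cost of a constant factor in the error, and both terms are necessary. With $r$ rounds of adaptivity, the worst-case exponent over all normed spaces is exactly $\max\{1/r,\ p+p/(2r)\}$.

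## 1. Introduction

Structured signals can often be recovered from far fewer linear measurements than their dimension suggests. For many convex classes, such as $\ell_1$ balls, nuclear norm balls and smoothness classes, the optimal number of linear measurements is well understood. A sensor, however, must quantize what it measures. In one-bit compressed sensing (Boufounos & Baraniuk, 2008), each measurement is the output of a single comparator:

$$\boldsymbol b=\operatorname{sign}(Ax-\boldsymbol\tau).\tag{1}$$

The thresholds $\boldsymbol\tau$ make the norm of $x$ recoverable. Equivalently, (1) is the threshold-free model applied to $(x,1)$.

Gopi, Netrapalli, Jain and Nori (2013) proposed a reduction from the one-bit problem to the linear one. They take $A=A_2A_1$, where $A_1$ is a restricted isometry with $D$ rows and $A_2$ is Gaussian. For sparse vectors this gives error $\epsilon$ from $\widetilde O(D/\epsilon)$ signs. They observe that the idea extends to other compressible classes for which a noise-robust linear method is available. This raises a general question:

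*If all we know about a class is how many linear measurements it needs, how many signs does it need?*

We answer this question for convex classes. A **class** is a compact convex set $K=-K$ in a real normed space $Y$. We compare two quantities.

- $\mathrm{Lin}(K,\epsilon)$ is the least $d$ for which some continuous linear map $Q:Y\to\mathbb R^d$ satisfies $\|x\|\le\epsilon$ for all $x\in K\cap\ker Q$. It is the inverse function of the Gelfand widths of $K$.
- $\mathrm{Bit}_r(K,\epsilon)$ is the least $m$ for which some scheme with $r$ rounds of $m$ measurements (1) ensures that signals in $K$ with identical answers are within distance $\epsilon$. Each round may depend on earlier answers, so $r=1$ is the non-adaptive case.

In both definitions, $\epsilon$ is the worst-case error of the best decoder up to a factor of two. Both are universal: one scheme serves all of $K$.

*Table 1.* Non-adaptive recovery to error $O(\epsilon)$ for a class in the unit ball. Here $w$ is the Gaussian width of the class.

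| Method | No. of signs | Assumption | Norm |
|---|---|---|---|
| Plan & Vershynin (2013) | $O(w^2/\epsilon^6)$ | $w<\infty$ | Euclidean |
| Dirksen & Mendelson (2021) | $\widetilde O(w^2/\epsilon^3)$ | $w<\infty$ | Euclidean |
| Gopi et al. (2013) | $\widetilde O(D/\epsilon)$ | restricted isometry with $D$ rows | Euclidean |
| Theorems 1 and 3 | $\Theta(D/\epsilon+D^{3/2})$, worst case | $\mathrm{Lin}(K,\epsilon)\le D$ | Euclidean |
| Theorems 1 and 3 | $\Theta(D^{3/2}/\epsilon)$, worst case | $\mathrm{Lin}(K,\epsilon)\le D$ | arbitrary |

### 1.1. Upper Bounds

**Existing work:** The general guarantees in Table 1 need either a bound on the Gaussian width or a restricted isometry. If a restricted isometry with $\epsilon^{-p}$ rows is available, the two-stage reduction uses about $\epsilon^{-(p+1)}$ signs.

**Our Results:** Assuming only $\mathrm{Lin}(K,\epsilon)\le\epsilon^{-p}$ for all $\epsilon$, we obtain the exponent $\max\{1,3p/2\}$ in every normed space (Theorem 2). This is smaller than $p+1$ whenever $p<2$. The theorem also covers $p\ge2$, where the Gaussian width can be infinite. With $r$ rounds the exponent drops to $\max\{1/r,\ p+p/(2r)\}$.

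### 1.2. Lower Bounds

**Existing work:** For arbitrary matrices, counting arguments give $\Omega(k\log(n/k)+k/\epsilon)$ for $k$-sparse vectors (Jacques et al., 2013; Acharya et al., 2017). Chen, Mazumdar and Yuan (2026) show that sub-Gaussian random matrices need $\widetilde\Omega(k/\epsilon^3)$ rows for approximately sparse vectors.

**Our Results:** No choice of matrix, thresholds or decoder improves our exponents in the worst case (Theorem 4). For one round and $p\ne2$, the bound is attained by a class in Hilbert space. When $p>2$, that class needs polynomially more than $\epsilon^{-(p+1)}$ signs. Hence the $D/\epsilon$ rule fails without its isometry assumption. Even at constant Euclidean accuracy, $D$ linear measurements can be worth $\Omega(D^{3/2})$ signs (Theorem 3).

These are worst-case statements about the number of measurements. Particular classes can be cheaper, and we make no claim about running time. Exactly sparse vectors do not form a convex class, so our results do not close the gap between $k\log(n/k)+k/\epsilon$ and $(k/\epsilon)\log(n/k)$ discussed by Flodin et al. (2019).

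**Notation:** $B_2^n$ and $B_1^n$ are the Euclidean and $\ell_1$ unit balls. For a class $K$, we write $V=\operatorname{span}K$, and $\|\cdot\|_K$ is the norm on $V$ with unit ball $K$. For a Euclidean subspace $E$, $\Pi_E$ is the orthogonal projection and $\gamma_E$ is the standard Gaussian measure. We drop the subscript for the whole space. A *slab* is a set $\{w:|\langle v,w\rangle|\le1\}$. The letters $c,C$ denote positive constants that depend only on parameters shown as subscripts. Numbered constants are absolute. The results hold for any convention on $\operatorname{sign}(0)$.

## 2. Related Work

Most work on general classes studies random hyperplanes. Besides the papers above, see Oymak and Recht (2015), Dirksen et al. (2022) and Chen and Yuan (2024). Baraniuk et al. (2017) show that adaptive thresholds give exponentially decaying error for sparse signals. In the present paper the hyperplanes may be tailored to the class, and the benchmark is the best linear scheme.

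We borrow several ideas. The factorization $A_2A_1$ is from Gopi et al. (2013), and our second stage is a quantized phase embedding in the sense of Boufounos (2013). Lemma 2 is the classical argument behind the $\sqrt d$ comparison of linear and Gelfand widths (see Pietsch, 1974). The dyadic decomposition in Theorem 2 is modelled on Carl (1981).

In the lower bounds, the random polytopes and the use of Šidák's inequality follow Gluskin (1981; 1989). Lemma 5(d) is the Maurey-type estimate of Carl and Pajor (1988). Chen, Mazumdar and Yuan (2026) perturb a point that has few nearby hyperplanes, and Lemma 3 is a version of that idea for deterministic matrices.

## 3. Two-stage Recovery

**Problem statement:** Given a class $K$ and exact linear schemes for it, design measurements (1) under which signals with equal answers are close. The decoder then returns any point of $K$ consistent with the answers.

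### 3.1. The Two Stages

The second stage quantizes a Euclidean ball.

**Lemma 1.** *Let $d\ge1$ and $0<\delta\le1$.*

*(a) There are at most $Cd/\delta$ hyperplanes through the origin that strictly separate every two nonzero vectors of $\mathbb R^d$ at angle more than $\delta$.*

*(b) $\mathrm{Bit}_r(B_2^d,\delta)\le Cd\,\delta^{-1/r}$.*

The given linear scheme may be arbitrarily ill-conditioned. The first stage preconditions it.

**Lemma 2.** *Let $K$ be a class and let $Q:Y\to\mathbb R^d$ be continuous and linear. There are a continuous linear map $A_1:Y\to\mathbb R^{d'}$ with $d'\le d$ and a linear map $R:\mathbb R^{d'}\to V$ such that*

$$A_1K\subset B_2^{d'},\qquad \|Ry\|_K\le\sqrt d\,\|y\|_2,\qquad w-RA_1w\in\ker Q\quad\text{for all }w\in V.$$

### 3.2. Recovery at a Single Accuracy

**Construction of the measurement matrix:** Let $Q$ attain $D=\mathrm{Lin}(K,\epsilon)$, and take $A_1$ and $R$ from Lemma 2. For a general norm, apply Lemma 1 to $A_1x$. For a Hilbert norm, apply it instead to

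$$Gx=\big(RA_1x,\ \epsilon\sqrt D\,A_1x\big).\tag{2}$$

This vector lies in a Euclidean space of dimension at most $D$.

**Theorem 1.** *Let $K$ be a class in the unit ball of $Y$, let $0<\epsilon<1$, and let $D=\mathrm{Lin}(K,\epsilon)$.*

*(a) $\mathrm{Bit}_1(K,4\epsilon)\le CD^{3/2}/\epsilon$.*

*(b) If $Y$ is a Hilbert space, then $\mathrm{Bit}_1(K,4\epsilon)\le C(D/\epsilon+D^{3/2})$. The same number of threshold-free measurements determines every unit vector in $K$ to within $7\epsilon$.*

All proofs are in the supplementary material.

### 3.3. Multiscale Recovery

Theorem 1 quantizes all $D$ measurements equally finely. When linear schemes are available at every accuracy, the larger ones only correct small errors and can be quantized more coarsely.

**Construction of the measurement matrix:** Suppose that $\mathrm{Lin}(K,\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$. Fix a depth $J$ and put $\Delta=r+\frac12-\frac1p$. For $j=0,\dots,J$, do the following.

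1. Choose $Q_j$ with at most $2^j$ rows such that $\|x\|\le2^{-j/p}$ on $K\cap\ker Q_j$. Put $Q_{-1}=0$.
2. Apply Lemma 2 to the stacked map $(Q_{j-1},Q_j)$, obtaining $A_{1,j}$ and $R_j$.
3. Use Lemma 1(b) to determine $A_{1,j}x$ to accuracy $\delta_j=2^{-(J-j)/p-j/2}\,\pi_j$, where

$$\pi_j=\begin{cases}2^{-\Delta(J-j)/2}&\text{if }\Delta>0,\\ 1/(J+1)&\text{if }\Delta=0,\\ 2^{\Delta j/2}&\text{if }\Delta<0.\end{cases}$$

All levels are measured in parallel.

**Theorem 2.** *Let $p>0$ and $r\ge1$. If a class $K$ satisfies $\mathrm{Lin}(K,\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$, then for $0<\epsilon\le1$,*

$$\mathrm{Bit}_r(K,\epsilon)\le C_{p,r}\,\epsilon^{-\max\{1/r,\ p+p/(2r)\}}.$$

*When $p=2/(2r+1)$, the bound carries the extra factor $\log^{1+1/r}(2/\epsilon)$.*

## 4. Lower Bounds

**Problem statement:** Construct a class that needs few linear measurements, but for which every scheme with few signs confuses two distant signals.

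### 4.1. Large Cells

If a class contains a random vector whose one-dimensional marginals are all spread out, then every arrangement of hyperplanes has a large cell.

**Lemma 3.** *Let $E\subset\mathbb R^n$ be a subspace and let $X$ be a random vector in $\mathbb R^n$. Suppose that $\langle a,X\rangle$ has density at most $h/\|\Pi_Ea\|_2$ whenever $\Pi_Ea\ne0$. Fix any $m$ measurements (1) and any $\sigma>0$. Then there are a value $x$ of $X$ and an intersection $P$ of at most $m$ slabs in $E$ such that the answers are constant on $x+\sigma P$ and*

$$\gamma_E(P)\ge e^{-C_1h\sigma m}.$$

A polynomial number of test points, fixed in advance, comes close to every such cell.

**Lemma 4.** *Let $M\ge1$, $1\le s\le n$ and $N\ge C_2Mn^2$, where $C_2\ge1$. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. With probability at least $3/4$, the following holds. For every intersection $P$ of at most $M$ slabs with $\gamma(P)\ge e^{-s}$, at least half of the $g_i$ are within distance $5\sqrt s$ of $3P$.*

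### 4.2. Lower Bound using Redundant Frames

Our basic class consists of the signals with $\ell_1$-bounded coefficients in a random frame.

**Lemma 5.** *For every large $d$ there are vectors $u_1,\dots,u_{C_0d}\in\mathbb R^d$ such that $Z_d=\operatorname{conv}\{\pm u_j\}$ has the following properties.*

*(a) $\frac18B_2^d\subset Z_d\subset2\sqrt d\,B_2^d$.*

*(b) There is a random vector $X\in Z_d$ such that $\langle a,X\rangle$ has density at most $16$ for every unit vector $a$.*

*(c) $\gamma(c_0\sqrt d\,Z_d)\le2^{-d}$.*

*(d) In the Euclidean norm, $\mathrm{Lin}(Z_d,t)\le Cd\min\{1,\ t^{-2}\log(2+t)\}$ for all $t>0$.*

**Proposition 1.** *Any $m\ge1$ non-adaptive signs confuse two points $x,x'\in Z_d$ with*

$$8\|x-x'\|_2\ \ge\ \|x-x'\|_{Z_d}\ \ge\ \min\{1/2,\ c\,d^{3/2}/m\}.$$

### 4.3. Lower Bound using Side Channels

The Euclidean radius of $Z_d$ is about $\sqrt d$ times the error in Proposition 1. This suffices for $p<2$. For $p>2$ we need a class that is hard at an accuracy comparable to its radius.

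We split the signal into a target and several side channels. The target is an $\ell_1$-bounded vector plus a small dense perturbation, which makes it expensive to measure directly. Each side channel carries a sketch of the $\ell_1$-bounded vector plus large interference from a frame polytope. Exact measurements can separate the sketch from the interference, but a small number of signs cannot.

**Construction of the class:** Fix $p>2$ and a large integer $d$. Let $J$ be the least integer with $2^{J(1/2-1/p)}\ge d^{1/4}$. For $l=0,\dots,J$, put

$$d_l=2^ld,\qquad \lambda_l=\sqrt d\;2^{l(1/2-1/p)}.$$

Let $n=\sum_ld_l$, $M=\lceil d^{3/2}\rceil$, $N=\lceil C_2Mn^2\rceil$ and $\eta=2\sqrt{M/N}$. Draw independent standard Gaussian matrices $\Gamma_l\in\mathbb R^{d_l\times N}$ and define

$$H_d=\Big\{\big((\Gamma_l\,y+\lambda_lz_l)_{l\le J},\ y+\zeta\big):\ y\in B_1^N,\ z_l\in Z_{d_l},\ \zeta\in\eta B_2^N\Big\}\subset\mathbb R^n\times\mathbb R^N.\tag{3}$$

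The norm is $\|(v,u)\|^2=\xi^2\|v\|_2^2+\|u\|_2^2$. We choose $\xi>0$ so small that $\xi\|v\|_2\le(d/(n+N))^{1/p}$ on $H_d$.

**Proposition 2.** *For $p>2$ and $d$ large in terms of $p$, the matrices $\Gamma_l$ can be chosen so that:*

*(a) $H_d$ lies in the ball of radius $2$, and $\mathrm{Lin}(H_d,t)\le C_p\,d\,t^{-p}$ for all $t>0$;*

*(b) every non-adaptive scheme with at most $d^{3/2}$ signs confuses two points of $H_d$ at distance at least $c_p$.*

### 4.4. Lower Bound for Several Rounds

Against an adaptive scheme, the surviving cell must contain a well-spread random vector after every round. We therefore enlarge $Z_d$ until it also contains most of a suitable Gaussian measure.

**Proposition 3.** *For $r\ge1$ and $d$ large in terms of $r$, there is a symmetric convex body $W_d\subset\mathbb R^d$ with the following property. Every $r$-round scheme with at most $d^{1+1/(2r)}$ signs per round confuses two points $x,x'\in W_d$ with $\|x-x'\|_{W_d}\ge c_r$.*

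### 4.5. Optimality

The three constructions show that Theorems 1 and 2 are sharp.

**Theorem 3.** *For every $\kappa\ge1$ there is $c_\kappa>0$ such that the following hold for all integers $D\ge1/c_\kappa$ and all $0<\epsilon\le c_\kappa$.*

*(a) Some class in the unit ball of a normed space has $\mathrm{Lin}(K,\epsilon)\le D$ and $\mathrm{Bit}_1(K,\kappa\epsilon)\ge c_\kappa D^{3/2}/\epsilon$.*

*(b) Some class in a Euclidean unit ball has $\mathrm{Lin}(K,\epsilon)\le D$ and $\mathrm{Bit}_1(K,\kappa\epsilon)\ge c_\kappa(D/\epsilon+D^{3/2})$.*

**Theorem 4.** *For every $p>0$ and $r\ge1$, there is a class $K$ in a Banach space such that $\mathrm{Lin}(K,\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$, while for all sufficiently small $\epsilon$,*

$$\mathrm{Bit}_r(K,\epsilon)\ge c_{p,r}\,\epsilon^{-\max\{1/r,\ p+p/(2r)\}}.$$

*If $r=1$ and $p\ne2$, the space can be taken to be a Hilbert space.*

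**Discussion:** At $p=2$, the Hilbert space examples with $p$ slightly below $2$ show that the exponent $3$ cannot be lowered. We do not determine the logarithmic factors in that case, or at $p=2/(2r+1)$. For $r\ge2$ our hard classes use non-Euclidean norms, and we do not determine the optimal exponent in Hilbert space.

---

# Supplementary Material

## A. Standard Facts

Throughout, $g$ is a standard Gaussian vector. Facts F1, F3, F6 and F7 can be found in Vershynin (2018).

**F1 (Uniform convergence).** For a family of sets of VC dimension $v$ and $N$ independent samples, the expected maximal difference between frequency and probability is at most $C\sqrt{v/N}$. Intersections of at most eight half-spaces in $\mathbb R^n$ have VC dimension $O(n)$.

**F2 (John, 1948).** A symmetric convex body in $\mathbb R^d$ has an invertible linear image $T\subset B_2^d$ with the following property. There are unit vectors $y_i\in T$ and weights $\omega_i>0$ such that $\sum\omega_iy_iy_i^\top=I$ and $\sum\omega_i=d$.

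**F3 (Concentration).** If $f$ is 1-Lipschitz, then each of the events $f(g)-\mathbb Ef\ge t$ and $f(g)-\mathbb Ef\le-t$ has probability at most $e^{-t^2/2}$.

**F4 (Šidák, 1967; Royen, 2014).** Symmetric convex sets satisfy $\gamma(S\cap T)\ge\gamma(S)\gamma(T)$. They also satisfy $\gamma_E(S\cap E)\ge\gamma(S)$, because the measure of a section parallel to $E$ is an even log-concave function of the offset.

**F5 (Lovász & Vempala, 2007).** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$.

**F6 (Johnson–Lindenstrauss).** For a finite set $\mathcal A$ with at least two points, some matrix $\Gamma$ with at most $C\log|\mathcal A|$ rows satisfies $\frac12\|z\|_2\le\|\Gamma z\|_2\le2\|z\|_2$ on $\mathcal A$.

**F7 (Low $M^*$ estimate).** For a class $T\subset\mathbb R^N$ and $j\ge1$, some subspace of codimension at most $j$ meets $T$ inside the Euclidean ball of radius $Cj^{-1/2}\,\mathbb E\sup_{y\in T}\langle g,y\rangle$.

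**F8 (Schechtman, 2006).** Let $\Gamma\in\mathbb R^{d\times N}$ be standard Gaussian with $N\ge2$, and let $\|\cdot\|_*\le b\|\cdot\|_2$ be a norm on $\mathbb R^d$. Then

$$\mathbb E\sup_{y\in B_1^N}\Big|\,\|\Gamma y\|_*-\|y\|_2\,\mathbb E\|g\|_*\Big|\le Cb\sqrt{\log N}.$$

## B. Proofs for Section 3

**Proof of Lemma 1.** (a) The case $d=1$ is trivial. Let $\Gamma$ be a $2\times d$ Gaussian matrix. For an orthonormal pair $u,v$, consider the event that every entry of $\Gamma[u\ v]$ is within $1/4$ of the corresponding entry of the identity. Its probability is a positive absolute constant, and it is an intersection of eight half-spaces in $\mathbb R^{2d}$. By F1, some list of $O(d)$ matrices meets all these events.

For each $\Gamma$ in the list, take the preimages under $\Gamma$ of $\lceil3\pi/\delta\rceil$ equally spaced lines through the origin of $\mathbb R^2$.

Suppose that $y,y'$ make an angle larger than $\delta$. Some $\Gamma$ in the list has singular values in $[1/2,3/2]$ on a plane containing them. It shrinks angles in this plane by a factor of at most $3$. So the angle between $\Gamma y$ and $\Gamma y'$ exceeds $\delta/3$, and one of the lines strictly separates them.

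(b) For $y,y'\in B_2^d$, let $\vartheta$ be the angle between $(y,1)$ and $(y',1)$. The triangle they form with the origin has area at most $\sin\vartheta$ and at least $\frac12\|y-y'\|_2$. Thus (a), applied in dimension $d+1$ with angle $\delta/2$, proves the case $r=1$.

For general $r$, use this scheme with accuracy $\delta^{1/r}$ in each round. In round $t$, apply it to a ball of radius $\delta^{(t-1)/r}$ that contains the current cell. ∎

**Proof of Lemma 2.** The set $QK$ is a symmetric convex body in $Q(V)$, a space of dimension $d'\le d$. The case $d'=0$ is trivial. Otherwise, let $A_1$ be $Q$ followed by a linear map that is injective on $Q(V)$ and puts $QK$ in the position of F2. Choose $x_i\in K$ with $A_1x_i=y_i$, and set

$$Ry=\sum_i\omega_i\langle y,y_i\rangle x_i.$$

By Cauchy–Schwarz, $\|Ry\|_K\le\sum_i\omega_i|\langle y,y_i\rangle|\le\sqrt{d'}\|y\|_2$. Also $A_1R=I$, so $A_1$ annihilates $w-RA_1w$. The maps $A_1$ and $Q$ have the same kernel in $V$. ∎

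**Proof of Theorem 1.** We may assume $D\ge1$. On $V\cap\ker Q$ we have $\|\cdot\|\le\epsilon\|\cdot\|_K$. So Lemma 2 gives, for all $w\in V$,

$$\|w-RA_1w\|\le\epsilon\big(\|w\|_K+\sqrt D\,\|A_1w\|_2\big).\tag{4}$$

The difference $w$ of two signals satisfies $\|w\|_K\le2$.

(a) Since $\|\cdot\|\le\|\cdot\|_K$, inequality (4) gives $\|w\|\le2\epsilon+2\sqrt D\|A_1w\|_2$. Apply Lemma 1(b) to $A_1x$ with accuracy $\epsilon/\sqrt D$.

(b) By (2) and (4),

$$\|w\|\le\sqrt2\,\|Gw\|+\epsilon\|w\|_K\quad(w\in V),\qquad \|Gx\|\le\Lambda:=2+2\epsilon\sqrt D\quad(x\in K).$$

By Lemma 1(b), $CD\Lambda/\epsilon$ signs determine $Gx$ to accuracy $\epsilon$. Two signals with the same answers are then within $4\epsilon$.

For unit vectors $x,x'\in K$, the first inequality shows that $Gx$ and $Gx'$ are nonzero. Apply Lemma 1(a) with angle $\epsilon/\Lambda$, and suppose that $x$ and $x'$ give the same answers. By symmetry, assume $t=\|Gx\|/\|Gx'\|\le1$. Then $\|G(x-tx')\|\le\epsilon$, so $\|x-tx'\|\le(2+\sqrt2)\epsilon$. Since $1-t\le\|x-tx'\|$, we get $\|x-x'\|\le7\epsilon$. ∎

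**Proof of Theorem 2.** The hypothesis for $\epsilon>1$ shows that $K$ lies in the unit ball. Let $x,x'\in K$ give the same answers, and put $w=x-x'$. Choose a functional $\varphi$ of norm at most one with $\varphi(w)=\|w\|$.

On $V\cap\ker Q_j$ we have $|\varphi|\le2^{-j/p}\|\cdot\|_K$. By Hahn–Banach, this restriction extends to a functional $\varphi_j$ on $V$ that obeys the same bound. Put $\varphi_{-1}=\varphi$.

The difference $\varphi_{j-1}-\varphi_j$ vanishes on $V\cap\ker Q_{j-1}\cap\ker Q_j$ and is at most $C_p2^{-j/p}$ on $K$. By Lemma 2, it takes the same value at $w$ and at $R_jA_{1,j}w$. Hence

$$|(\varphi_{j-1}-\varphi_j)(w)|\le C_p\,2^{-j/p}\,2^{j/2}\,\delta_j=C_p\,2^{-J/p}\pi_j.$$

We have $\sum_j\pi_j\le C_{p,r}$ and $|\varphi_J(w)|\le2\cdot2^{-J/p}$. Telescoping gives $\|w\|\le C_{p,r}2^{-J/p}$. Choose the least $J\ge0$ for which this is at most $\epsilon$, so that $2^J\le C_{p,r}\epsilon^{-p}$.

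Every $\delta_j$ is at most $1$. By Lemma 1(b), the number of signs per round is at most

$$C\sum_{j=0}^J2^j\delta_j^{-1/r}=C\,2^{J/(pr)}\sum_{j=0}^J\big(2^{j\Delta}/\pi_j\big)^{1/r}.$$

- If $\Delta>0$, the last sum is $O_{p,r}(2^{J\Delta/r})$, and the total is $O_{p,r}(2^{J(1+1/(2r))})$.
- If $\Delta<0$, the sum is $O_{p,r}(1)$, and the total is $O_{p,r}(2^{J/(pr)})$.
- If $\Delta=0$, the sum equals $(J+1)^{1+1/r}$.

These are the stated bounds. ∎

## C. Proofs for Section 4

**Proof of Lemma 3.** Rows with $\Pi_Ea_i=0$ are constant along $E$ and can be ignored. For the other rows, put $t_i=(\langle a_i,X\rangle-\tau_i)/(\sigma\|\Pi_Ea_i\|_2)$. This variable has density at most $h\sigma$, so it is almost surely nonzero. Let

$$P=\big\{w\in E:\ |\langle a_i,w\rangle|\le\tfrac12|t_i|\,\|\Pi_Ea_i\|_2\ \text{ for all such }i\big\}.$$

The answers are constant on $X+\sigma P$.

Define $\psi(t)=-\log\gamma_{\mathbb R}([-|t|/2,|t|/2])$. This function has a logarithmic singularity at $0$ and Gaussian decay, so $C_1=\int_{\mathbb R}\psi$ is finite. By F4,

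$$\mathbb E\big[-\log\gamma_E(P)\big]\le\sum_i\mathbb E\,\psi(t_i)\le C_1h\sigma m.$$

Some value of $X$ does at least as well as the mean. ∎

**Proof of Lemma 4.** Write $P=\{w:|\langle v_l,w\rangle|\le1,\ l\le M\}$, padding with zero vectors if necessary. Each slab has measure at least $e^{-n}$, so $\|v_l\|_2\le e^n$.

Put $\rho=4\sqrt n$. Fix a $(1/\rho)$-net of $e^nB_2^n$ with at most $e^{Cn^2}$ points. Round each $v_l$ to a net point $v'_l$, and let $P'=\{w:|\langle v'_l,w\rangle|\le2,\ l\le M\}$. Then

$$P\cap\rho B_2^n\subset P',\qquad P'\cap\rho B_2^n\subset3P.$$

By F3, $\Pr(\|g\|_2>\rho)\le e^{-9n/2}$. Therefore $\gamma(P')\ge e^{-s}/2\ge e^{-2s}$.

Now fix any rounded set $P'$ with $\gamma(P')\ge e^{-2s}$, and let $f=\operatorname{dist}(\cdot,P')$. Since $f$ vanishes on $P'$, the lower tail in F3 gives $\mathbb Ef\le2\sqrt s$. The upper tail then gives $\Pr(f(g)>5\sqrt s)\le e^{-9/2}$.

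So with probability at least $0.9$, both $\|g\|_2\le\rho$ and $f(g)\le5\sqrt s$ hold. In that case the point of $P'$ nearest to $g$ has norm at most $\rho$, because $0\in P'$. It therefore lies in $3P$ for every $P$ that rounds to $P'$.

By Hoeffding's inequality, fewer than half of the $g_i$ have both properties with probability at most $e^{-0.32N}$. There are at most $e^{CMn^2}$ sets $P'$, so a union bound finishes the proof. ∎

**Proof of Lemma 5.** Draw the $u_j$ as independent standard Gaussian vectors. For a unit vector $a$, we have $\Pr(|\langle a,u_j\rangle|<1/8)<0.1$. Take $C_0$ to be a large integer. By F1 and F3, we can fix the vectors so that every $\|u_j\|_2\le2\sqrt d$ and

$$\text{for every unit vector }a,\text{ at least three quarters of the }u_j\text{ satisfy }|\langle a,u_j\rangle|\ge1/8.\tag{5}$$

(a) The outer inclusion is immediate. By (5), the support function of $Z_d$ is at least $1/8$ on the sphere, which gives the inner one.

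(b) Let $X=\sum_{l\ge1}2^{-l}\xi_lu_{j_l}$. Here the $\xi_l$ are uniform on $[-1,1]$, the indices $j_l$ are uniform, and all are independent. Then $X\in Z_d$.

Condition on the indices, and let $l$ be the first position with $|\langle a,u_{j_l}\rangle|\ge1/8$. The conditional density of $\langle a,X\rangle$ is at most $2^{l+2}$. By (5), the first such position equals $l$ with probability at most $4^{1-l}$. So the density is at most $\sum_l2^{l+2}4^{1-l}=16$.

(c) The polytope is covered by simplices whose vertices are the origin and $d$ of the points $\pm u_j$. By Hadamard's inequality,

$$\operatorname{vol}Z_d\le\binom{2C_0d}{d}\frac{(2\sqrt d)^d}{d!}\le\Big(\frac C{\sqrt d}\Big)^d.$$

The Gaussian density is at most $1$, so (c) holds for small $c_0$.

(d) The bound is trivial for $t<10$ and for $t>2\sqrt d$. Otherwise put $k=\lceil100d/t^2\rceil\le d$. Let $\mathcal A$ be the set of averages of $k$ of the points $\pm u_j$, with repetitions allowed. It contains the points $\pm u_j$ and has at most $(Cd/k)^k$ elements. So F6 gives a matrix $\Gamma$ with at most $Cdt^{-2}\log t$ rows.

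Any $z\in Z_d\cap\ker\Gamma$ is the mean of a random point among the $\pm u_j$. The average $z'$ of $k$ independent copies satisfies

$$\mathbb E\big(\|z-z'\|_2^2+\|\Gamma z'\|_2^2\big)\le20d/k.$$

Hence, for some $z'\in\mathcal A$, we have $\|z\|_2\le\|z-z'\|_2+2\|\Gamma z'\|_2\le10\sqrt{d/k}\le t$. ∎

**Proof of Proposition 1.** Take $X$ from Lemma 5(b). Apply Lemma 3 to $X/2$, with $E=\mathbb R^d$, $h=32$ and $\sigma=d/(64C_1m)$. We obtain $x\in Z_d/2$ and a set $P$ with $\gamma(P)\ge e^{-d/2}>2^{-d}$.

By Lemma 5(c), some $v\in P$ has $\|v\|_{Z_d}>c_0\sqrt d$. Put $w=\sigma v$, shrunk if necessary so that $\|w\|_{Z_d}\le1/2$. Then $x$ and $x+w$ lie in $Z_d$ and give the same answers. The comparison with the Euclidean norm is Lemma 5(a). ∎

**Proof of Proposition 2.** *Choice of the matrices.* Let $g_1,\dots,g_N\in\mathbb R^n$ be the columns of the stacked matrix $(\Gamma_l)_{l\le J}$. Define

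$$h=32\Big(\sum_l\lambda_l^{-2}\Big)^{1/2}\le\frac{C_p}{\sqrt d},\qquad s=C_1hM\le C_p\,d.$$

For large $d$ we have $1\le s\le n$. Both $J$ and $\log N$ are $O_p(\log d)$. By Lemma 5, $\|\cdot\|_{Z_{d_l}}\le8\|\cdot\|_2$ and $\mathbb E\|g\|_{Z_{d_l}}\ge c\sqrt{d_l}$. So F8 and Markov's inequality show that, with probability at least $1/2$,

$$\|\Gamma_ly\|_{Z_{d_l}}\ge c\sqrt{d_l}\,\|y\|_2-\sqrt d\qquad\text{for all }l\le J\text{ and }y\in B_1^N.\tag{6}$$

Fix matrices for which both (6) and the conclusion of Lemma 4 hold.

*(a)* We have $\eta\le2/n\le1/2$, so $H_d$ has radius at most $2$. It suffices to show that, for each $j\ge d$, some $j$ linear measurements leave a kernel section of radius at most $C(d/j)^{1/p}$. This is trivial for $j\ge n+N$. For smaller $j$, the side coordinates contribute at most $(d/j)^{1/p}$ by the choice of $\xi$. It remains to bound the target $y+\zeta$.

Suppose first that $j\le d_J$. Take the largest $l$ with $d_l\le j$, and measure all coordinates of channel $l$. If they vanish, then $\|\Gamma_ly\|_{Z_{d_l}}\le\lambda_l$. By (6),

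$$\|y\|_2\le C\lambda_l/\sqrt{d_l}=C\,2^{-l/p}\le C(d/j)^{1/p}.$$

Also $\|\zeta\|_2\le2/n\le2(d/j)^{1/p}$.

Suppose next that $j>d_J$. Measure the target directly, applying F7 to $B_1^N+\eta B_2^N$. The resulting radius is at most

$$C\,\frac{\sqrt{\log N}+\eta\sqrt N}{\sqrt j}\le C\,d^{1/4}(d/j)^{1/2}\le C(d/j)^{1/p}.$$

The last step uses $(j/d)^{1/2-1/p}\ge2^{J(1/2-1/p)}\ge d^{1/4}$.

*(b)* Write the rows of the scheme as $(a_i,a'_i)\in\mathbb R^n\times\mathbb R^N$. Let $X=(\lambda_lX_l/2)_{l\le J}$, where the $X_l\in Z_{d_l}$ are independent vectors from Lemma 5(b). For $a=(a^{(l)})_l\ne0$, the density of $\langle a,X\rangle$ is at most

$$\frac{32}{\max_l\lambda_l\|a^{(l)}\|_2}\le\frac h{\|a\|_2}.$$

Apply Lemma 3 with $\sigma=1$ to the rows $a_i$. It gives a point $x$ with $(x,0)\in H_d/2$ and a set $P$ with $\gamma(P)\ge e^{-s}$.

Let $F$ be the span of the vectors $a'_i$. The answers are constant on $(x+P)\times F^\perp$. The coordinate vectors $e_k$ of $\mathbb R^N$ satisfy $\sum_k\|\Pi_Fe_k\|_2^2\le M$. So at most $N/4$ of them have $\|\Pi_Fe_k\|_2>\eta$. Together with Lemma 4, this gives an index $k$ and a vector $v\in3P$ such that

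$$\|\Pi_Fe_k\|_2\le\eta,\qquad\|v-g_k\|_2\le5\sqrt s\le C_p\sqrt d.$$

Put $w=(v,\ e_k-\Pi_Fe_k)$, so that $\|w\|\ge1/2$. Each set $\lambda_lZ_{d_l}$ contains the ball of radius $\sqrt d/8$. Taking $y$ proportional to $e_k$ in (3) therefore shows that $w\in C_pH_d$.

For a small constant $c_p\le1/3$, the signals $(x,0)$ and $(x,0)+c_pw$ both lie in $H_d$ and give the same answers. ∎

**Proof of Proposition 3.** *The body.* Let $\theta=\theta(r)\le1/8$ be a small constant, fixed below. Put $q=\theta d^{-1/(2r)}$ and $s=10^{-4}d$. Let $u_j$ be the vectors defining $Z_d$. By F4, for a large constant $\lambda=\lambda(\theta)$, the set

$$T=\{v:|\langle v,u_j\rangle|\le\lambda\sqrt d\ \text{ for all }j\}$$

satisfies $\gamma(T)\ge e^{-\theta d}$.

Fix $N=\lceil C_2d^4\rceil$ points $g_i$ that satisfy Lemma 4 with $n=d$ and $M=d^2$, and whose norms all lie in $[\sqrt d/2,\,2\sqrt d]$. Let $f_i$ be the point of $3T$ nearest to $g_i$. Then $\|f_i\|_2\le2\sqrt d$. Define

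$$W=W_d=\{z\in2\sqrt d\,B_2^d:\ |\langle z,f_i\rangle|\le3\lambda\sqrt d\ \text{ for all }i\}.$$

Since $f_i\in3T$, we have $Z_d\subset W$. Put $S=W/(4q)$. For large $d$ we have $\gamma(S)\ge1/2$, because $1/q$ grows faster than $\sqrt{\log N}$.

*A cell that survives all rounds.* Fix a scheme with $m\le d^{1+1/(2r)}$ signs per round, so that $qm\le\theta d$. For $t=1,\dots,r$ we construct a point $x_t$, a subspace $E_t$ and an intersection $P_t$ of at most $tm$ slabs in $E_t$. They will have two properties:

- the answers in the first $t$ rounds are constant on $x_t+q^tP_t$;
- $\gamma_{E_t}(P_t)\ge e^{-s_t}$, where $s_t=64C_1t\theta d$.

For $t=1$, take $X$ from Lemma 5(b). Apply Lemma 3 to $X/4$, with $E_1=\mathbb R^d$, $h=64$ and $\sigma=q$. This gives $x_1\in W/4$.

Given step $t$, let $U$ have the law $\gamma_{E_t}$ conditioned on $P_t\cap S$. It is symmetric and log-concave. By F4, its relative entropy with respect to $\gamma_{E_t}$ is at most $s_t+1$. Among centered laws with a given covariance, the Gaussian minimizes this relative entropy. So the covariance eigenvalues $\mu_i$ of $U$ satisfy

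$$\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le s_t+1.$$

Hence at most $4(s_t+1)$ eigenvalues are below $1/4$. Let $E_{t+1}$ be spanned by the eigenvectors of the remaining eigenvalues.

By F5, the vector $x_t+q^tU/2$ satisfies the hypothesis of Lemma 3 with $E=E_{t+1}$ and $h=4q^{-t}$. The measurements of round $t+1$ are the same throughout $x_t+q^tP_t$. Apply Lemma 3 to them with $\sigma=q^{t+1}$. We obtain $x_{t+1}$ and a set $P'\subset E_{t+1}$ of measure at least $e^{-4C_1\theta d}$.

Put $P_{t+1}=P'\cap P_t$. Its measure bound follows from F4. Since $q\le1/2$, we have $x_{t+1}+q^{t+1}P_{t+1}\subset x_t+q^tP_t$. This completes the induction.

The final point satisfies $x_r\in W/4+\sum_{t\ge1}q^tS/2\subset W/2$. For large $d$, the codimension $k$ of $E_r$ is at most $Cr^2\theta d$. We fix $\theta$ so small that $s_r+k+\theta d\le s$.

*A long direction in the cell.* Let $\widetilde P$ be the product of $P_r$ with a cube $[-1,1]^k$ in $E_r^\perp$. The set $\widetilde P\cap T$ is an intersection of at most $rm+k+C_0d\le d^2$ slabs. By F4, its measure is at least $e^{-s}$. So some $g_i$ lies within $5\sqrt s$ of $3(\widetilde P\cap T)$.

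It follows that $\|f_i-g_i\|_2\le0.05\sqrt d$. Removing the cube component gives $v\in3P_r$ with $\|v-g_i\|_2\le5\sqrt s+3\sqrt k\le0.08\sqrt d$. Therefore

$$\langle f_i,v\rangle\ge\|g_i\|_2^2-0.13\sqrt d\,\|g_i\|_2-0.004d\ge d/6.$$

The vector $w=q^rv/3$ lies in $q^rP_r$, and

$$\|w\|_W\ge\frac{\langle f_i,w\rangle}{3\lambda\sqrt d}\ge\frac{q^r\sqrt d}{54\lambda}=\frac{\theta^r}{54\lambda}.$$

Shrink $w$ if necessary so that $\|w\|_W\le1/2$. Then $x_r$ and $x_r+w$ lie in $W$ and give the same answers in all rounds. ∎

**Proof of Theorem 3.** (a) Take $K=Z_D$ with its own norm, and apply Proposition 1.

(b) Suppose first that $\kappa\epsilon\sqrt D<1/32$, so that $D/\epsilon\ge D^{3/2}$. Take $K=Z_D/(2\sqrt D)$. By Proposition 1, any $m$ signs confuse two signals at Euclidean distance at least $\min\{1/(32\sqrt D),\ cD/m\}$. Accuracy $\kappa\epsilon$ therefore requires $m\ge cD/(\kappa\epsilon)$.

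Otherwise $D/\epsilon\le32\kappa D^{3/2}$. Use Proposition 2 with $p=4$, and let $c_*$ be the constant in its part (b). Take $K=(2\kappa\epsilon/c_*)H_d$, which lies in the unit ball when $\epsilon\le c_\kappa$. Then $\mathrm{Lin}(K,\epsilon)\le C_\kappa d$ and $\mathrm{Bit}_1(K,\kappa\epsilon)>d^{3/2}$. Choose $d=\lfloor D/C_\kappa\rfloor$. ∎

**Proof of Theorem 4.** If $p\le2/(2r+1)$, take $K=[-1,1]$. A scheme cuts it into at most $(2m+1)^r$ intervals, so $(2m+1)^r\ge2/\epsilon$.

Otherwise, for each sufficiently large power of two $d$, choose a class $K_d$ as follows.

| Case | $K_d$ | $\phi(t)$ |
|---|---|---|
| $r=1$, $p<2$ | $Z_d$ with the Euclidean norm | $\min\{1,\ t^{-2}\log(2+t)\}$ |
| $r=1$, $p>2$ | $H_d$, built with an exponent $p'\in(2,p)$ | $t^{-p'}\,\mathbf 1_{\{t\le2\}}$ |
| all other cases | $W_d$ with its own norm | $\mathbf 1_{\{t\le1\}}$ |

By Lemma 5 and Propositions 1–3, each choice has three properties.

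1. $\mathrm{Lin}(K_d,t)\le C_p\,d\,\phi(t)$ for all $t>0$.
2. Every $r$-round scheme with at most $d^{1+1/(2r)}$ signs per round confuses two points of $K_d$ at distance at least some $c_*=c_*(p,r)>0$.
3. The radius of $d^{-1/p}K_d$ tends to zero.

In the $\ell_2$-direct sum of the ambient spaces, define

$$K=\Big\{(\mu_d\,d^{-1/p}x_d)_d:\ x_d\in K_d,\ \sum_d|\mu_d|\le1\Big\}.$$

This set is convex and symmetric, and it is compact by property 3. In the first two cases the ambient space is a Hilbert space.

Measure the blocks separately, and put $t_d=d^{1/p}\epsilon$. By property 1,

$$\mathrm{Lin}(K,\epsilon)\le\sum_d\mathrm{Lin}(K_d,t_d)\le C_p\,\epsilon^{-p}\sum_dt_d^{\,p}\,\phi(t_d)\le C_p\,\epsilon^{-p}.$$

The last step holds because the $t_d$ form a geometric progression, and $t^p\phi(t)$ decays at least polynomially as $t\to0$ and as $t\to\infty$.

For small $\epsilon$, take the largest power of two $d$ with $c_*d^{-1/p}>\epsilon$. A scheme for $K$ restricts to a scheme for $d^{-1/p}K_d$. By property 2,

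$$\mathrm{Bit}_r(K,\epsilon)>d^{1+1/(2r)}\ge c_{p,r}\,\epsilon^{-p-p/(2r)}.$$

Finally, scale $K$ by a constant so that $\mathrm{Lin}(K,\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$. ∎
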